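\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stopping-time Monte Carlo Estimators for Densities of Max-stable Processes: Correcting and Simplifying a Theorem of Blanchet and Liu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Blanchet and Liu that a multilevel estimator for the density of a Gaussian-driven max-stable vector is unbiased, has finite variance, and attains precision $\varepsilon$ at cost $O(\varepsilon^{-2}\log\log\log(1/\varepsilon))$. As printed, the theorem is false: the estimator is unbiased, but at every point its variance is infinite and the central limit theorem fails. We give a short proof that all the conclusions hold once the approximating sequence inside the estimator is replaced. The proof differentiates a Gaussian likelihood ratio at a stopping time. It also lowers the cost to $O(\varepsilon^{-2})$.
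\end{abstract}

\section{Introduction}

Max-stable random fields are standard models for spatial extremes, such as the heaviest rainfall of the year across a region. Fitting one by likelihood requires its joint density at the observation sites.

The fields considered here are built from i.i.d.\ copies $X_1(\cdot),X_2(\cdot),\ldots$ of a centered Gaussian field and the arrival times $A_1<A_2<\cdots$ of an independent unit-rate Poisson process. Fix sites $t_1,\ldots,t_d$, and suppose that $X_k=(X_k(t_1),\ldots,X_k(t_d))^T$ has an invertible covariance matrix $\Sigma$. We want the density $f$ of
\[
M=\sup_{k\ge1}\{X_k-\log A_k\}.
\]
Suprema, inequalities and the addition of a scalar to a vector are all understood coordinatewise. A deterministic drift would only translate $f$, so we omit it. The number of $k$ with $A_k<\max_j e^{X_k(t_j)-y_j}$ is Poisson, and hence
\begin{equation}\label{cdf}
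P(M\le y)=\exp\Big(-E\max_j e^{X_1(t_j)-y_j}\Big)>0,\qquad y\in\R^d.
\end{equation}
Differentiating (\ref{cdf}) produces a sum over all partitions of the sites, which is impractical unless $d$ is small (see \cite{HDRG}).

To avoid this sum, Blanchet and Liu \cite{BL} proposed a Monte Carlo estimator $V(x)$ for $d\ge3$. It combines the exact sampler of \cite{LBDM}, a regularized Malliavin--Thalmaier formula \cite{MT,KY}, and the randomized multilevel method of \cite{McL,RG}. Their main result, \cite[Theorem 1]{BL}, makes three assertions: $EV(x)=f(x)$; $\Var V(x)<\infty$; and the average computed with budget $b$ obeys a central limit theorem at rate $(\log\log\log b/b)^{1/2}$. The proof is sketched there, with details left to a companion manuscript that we have not seen. We know of no other proof and of no earlier correction.

\emph{The second and third assertions are false for the estimator defined in \cite{BL}.} The theorem therefore cannot be proved as printed, and the version we prove changes one ingredient of the estimator. Our contributions are the following.

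\begin{enumerate}
\item We replace the approximating sequence, keeping the sampler, the multilevel formula and the law of the random level. Theorem \ref{main} gives all three assertions for the resulting estimator, with the same normalization and no added hypothesis. It also shows that the multilevel step can then be dropped, which removes the triple logarithm.

\item The proof consists of one change of measure and a weak law of large numbers. Unlike the argument in \cite{BL}, it needs no potential theory, singular integrals, prior regularity or decay of $f$, regular variation, or limit theorem from \cite{ZBG}. Its ingredients have the following sources.
\begin{enumerate}
\item Writing a density as the mean of an indicator times a weight is classical in Malliavin calculus \cite[Section 2.1]{Nua}. In simulation it is the likelihood ratio method \cite{Gly}, applied to densities in \cite{LSB,LP}.
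\item Perturbing all the $X_k$ in the same direction is an idea of \cite{BL}. Stopping a likelihood ratio goes back to Wald (see \cite{Sie}). We also use the classical representation of Hermite polynomials as complex Gaussian moments.
\end{enumerate}
What we add is the choice of stopping time, namely the first index at which the running maximum exceeds $x$ in every coordinate.

\item Theorem \ref{orig} settles each assertion for the original estimator. The first is true. The other two fail for every $d\ge3$, every $\Sigma$ and every $x$.
\end{enumerate}

Section \ref{strategy} constructs the estimator. Section \ref{result} states both theorems and completes the proof of Theorem \ref{main}. Section \ref{original}, which is not needed for that proof, treats the original estimator. Pseudo-code appears in Section \ref{app}.

\section{General Strategy and Background}\label{strategy}

There are three steps. First we recall that only a few terms contribute to $M$. Next we express a translation of finitely many terms by a likelihood ratio. Finally we split the event $\{M>x\}$ according to a stopping time and differentiate each piece.

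We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A sequence is \emph{rapidly decreasing} if it is $O(n^{-r})$ for every $r$. Put
\[
M_n=\max_{k\le n}\{X_k-\log A_k\},\qquad S_n=X_1+\cdots+X_n,\qquad \ell(u)=\log\log\log u.
\]

\subsection{Step 1: Reduction to Finite Maxima}

We use the record-breaking time of \cite{LBDM} in the form given in \cite{BL}. Fix $a,\gamma\in(0,1)$, and let $N$ be the least positive integer such that, for all $k>N$,
\begin{equation}\label{defN}
|X_k|_\infty\le a\log k,\qquad A_k\ge\gamma k,\qquad \gamma k^{1-a}\ge A_1e^{|X_1|_\infty}.
\end{equation}
Together these inequalities give
\begin{equation}\label{dom}
|X_k|_\infty-\log A_k\le-|X_1|_\infty-\log A_1\qquad(k>N),
\end{equation}
so $M=M_N$. Each inequality in (\ref{defN}) fails with a probability that is rapidly decreasing in $k$. This follows from the Gaussian tail bound for the first, Chernoff's bound for the second, and Markov's inequality for the third, since $A_1e^{|X_1|_\infty}$ has all moments. Summing over $k\ge n$ shows that
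\begin{equation}\label{tail}
P(N\ge n)\text{ is rapidly decreasing.}
\end{equation}

The cost model is that of \cite{BL}. One run of the exact sampler, Algorithm M, generates $N$ and $(A_k,X_k)_{k\le N}$. Its cost $\varrho\ge1$ is the number of elementary random variables drawn, a Gaussian vector counting as one, and $E\varrho<\infty$ \cite[Theorem 2.2]{LBDM}. The pseudo-code in \cite{BL} may enlarge $N$ by a bounded amount. This is harmless, because we use only (\ref{dom}), (\ref{tail}), and the fact that $N$ is a function of $(A_k,|X_k|_\infty)_{k\ge1}$.

\subsection{Step 2: A Likelihood Ratio Identity for Finite Maxima}

Let $X_0$ be one more copy of $X_1$, independent of everything else. With $\mathrm{i}=\sqrt{-1}$, define
\[
Z_n=\Sigma^{-1}\big(S_n+\mathrm{i}\sqrt n\,X_0\big),\qquad H_n=\re\prod_{j=1}^d Z_{n,j}.
\]
Adding $\theta\in\R^d$ to each of $X_1,\ldots,X_n$ adds $\theta$ to each of $M_1,\ldots,M_n$. Hence, for bounded measurable $\Psi$,
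\begin{align}
E\,\Psi(M_1+\theta,\ldots,M_n+\theta)
&=E\big[\Psi(M_1,\ldots,M_n)\,e^{\theta^T\Sigma^{-1}S_n-\frac n2\theta^T\Sigma^{-1}\theta}\big]\label{LR1}\\
&=E\big[\Psi(M_1,\ldots,M_n)\,e^{\theta^TZ_n}\big].\label{LR2}
\end{align}
The weight in (\ref{LR1}) is the ratio of two Gaussian densities. Integrating out $X_0$ turns (\ref{LR2}) into (\ref{LR1}). The purpose of $X_0$ is to make the exponent linear in $\theta$, so that a mixed derivative is a single product.

\subsection{Step 3: Passing to Infinite Maxima by Stopping}

Define
\[
\tau=\tau(x)=\inf\{n\ge1:M_n>x\},\qquad \Delta_n^*(x)=H_nI(\tau=n),\qquad W^*(x)=\sum_{n\ge1}\Delta_n^*(x).
\]
Since $M=M_N$, the time $\tau$ is finite exactly when $M>x$, and then $\tau\le N$. Thus $W^*(x)$ equals $H_\tau$ if $M>x$ and $0$ otherwise. It can be computed from $X_0$ and one run of the sampler.

\begin{proposition}\label{key}
The vector $M$ has a bounded smooth density $f$. For every $p\ge1$, the sequence $\sup_x\|\Delta_n^*(x)\|_p$ is rapidly decreasing. For every $x\in\R^d$,
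\[
f(x)=\sum_{n\ge1}E\Delta_n^*(x)=EW^*(x).
\]
\end{proposition}

\begin{proof}
Let $q_n(x)=P(\tau(x)=n)$. The event $\{\tau(x)=n\}$ depends only on $M_1,\ldots,M_n$, so (\ref{LR2}) gives
\[
q_n(x-\theta)=E\big[e^{\theta^TZ_n}I(\tau(x)=n)\big].
\]
As $|Z_n|$ has all exponential moments, we may differentiate in $\theta$ under the expectation. So $q_n$ is smooth and, for every multi-index $\alpha$,
\begin{equation}\label{deriv}
(-\partial)^\alpha q_n(x)=E\big[Z_n^\alpha I(\tau=n)\big].
\end{equation}
Now $Z_n$ has the law of $\sqrt n\,Z_1$, and $\tau=n$ implies $N\ge n$. By the Cauchy--Schwarz inequality,
\[
\|Z_n^\alpha I(\tau=n)\|_p\le n^{|\alpha|/2}\,\|Z_1^\alpha\|_{2p}\,P(N\ge n)^{1/(2p)}.
\]
This bound does not involve $x$, and it is rapidly decreasing by (\ref{tail}). Therefore $P(M>x)=\sum_nq_n(x)$ may be differentiated term by term any number of times, and each derivative is bounded. By inclusion--exclusion on boxes, $f(x)=(-1)^d\partial_1\cdots\partial_dP(M>x)$ is the density of $M$. To finish, choose $\alpha=(1,\ldots,1)$ and take real parts in (\ref{deriv}).
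\end{proof}

\subsection{Final Form of the Estimators}

As in \cite{BL}, let $L\ge1$ be an integer-valued random variable, independent of everything else, with
\[
P(L\ge n)=g(n)=\frac1{n\,\log(n+e-1)\,\log\log(n+e^e-1)}.
\]
The original estimator uses the approximations $\bar W_0(x)=0$ and
\begin{equation}\label{Wbar}
\bar W_n(x)=\frac{\langle M-x,\Sigma^{-1}S_N\rangle}{d\omega_d\big(|M-x|^d+\delta_n|M-x|\big)},\qquad \delta_n=\frac1{\ell(n+e^e)},
\end{equation}
where $\omega_d$ is the volume of the unit ball. Their increments are $\Delta_n(x)=\bar W_n(x)-\bar W_{n-1}(x)$. Our correction replaces $\bar W_n(x)$ by $W^*(x)I(\tau\le n)$, whose increments are $\Delta_n^*(x)$. The original and corrected estimators are
\begin{equation}\label{V}
V(x)=\sum_{k=1}^L\frac{\bar\Delta_k(x)}{g(k)},\qquad V^*(x)=\sum_{k=1}^L\frac{\bar\Delta_k^*(x)}{g(k)}.
\end{equation}
Here $\bar\Delta_k(x)$ and $\bar\Delta_k^*(x)$ are the copies of $\Delta_k(x)$ and $\Delta_k^*(x)$ computed from the $k$th of a sequence of independent runs of the sampler. One vector $X_0$ serves all levels.

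If the $k$th run costs $\varrho_k$, then each estimator costs
\[
C=\sum_{k=1}^L\varrho_k+c_0,
\]
where $c_0=1$ for $V$, and $c_0=2$ for $V^*$ on account of $X_0$. The value of $c_0$ plays no role below. (Using $E(H_n\mid S_n)$ in place of $H_n$ would give independent levels and $c_0=1$, with the same proof but more arithmetic.)

\section{Main Result}\label{result}

Given i.i.d.\ replications of an estimator together with their costs $C_1,C_2,\ldots$, let $T_n=C_1+\cdots+C_n$ and $B(b)=\max\{n\ge0:T_n\le b\}$. An average of no terms is taken to be zero. Part (a) below is the statement of \cite[Theorem 1]{BL} with $V^*$ in place of $V$.

\begin{theorem}\label{main}
Let $d\ge1$ and $x\in\R^d$.
\begin{enumerate}
\item[(a)] We have $EV^*(x)=f(x)$ and $\Var V^*(x)<\infty$. As $b\to\infty$,
\[
\sqrt{\frac b{E\varrho\cdot\log\log\log b}}\,\bigg(\frac1{B(b)}\sum_{i=1}^{B(b)}V_i^*(x)-f(x)\bigg)\Rightarrow\mathcal N\big(0,\Var V^*(x)\big).
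\]
\item[(b)] The estimator $W^*(x)$, which costs $\varrho+1$, is also unbiased with finite variance. With $B(b)$ defined from this cost,
\[
\sqrt{\frac b{E\varrho+1}}\,\bigg(\frac1{B(b)}\sum_{i=1}^{B(b)}W_i^*(x)-f(x)\bigg)\Rightarrow\mathcal N\big(0,\Var W^*(x)\big).
\]
\end{enumerate}
Moreover, every moment of either estimator is bounded in $x$.
\end{theorem}

By part (b), a confidence interval of width $\varepsilon$ at a fixed level costs $O(\varepsilon^{-2})$. As in \cite{BL}, the dimension is fixed. We make no claim about how the variance grows with $d$.

The next result shows that some change to the estimator was necessary.

\begin{theorem}\label{orig}
Let $d\ge3$ and $x\in\R^d$. Let $V(x)$ be the original estimator in (\ref{V}), and put $\hat f_b=B(b)^{-1}\sum_{i\le B(b)}V_i(x)$.
\begin{enumerate}
\item[(a)] $V(x)$ is integrable and $EV(x)=f(x)$.
\item[(b)] $E|V(x)|^p=\infty$ for every $p>1$.
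\item[(c)] For no $\epsilon>0$ is $(\log b)^\epsilon(\hat f_b-f(x))$ bounded in probability as $b\to\infty$.
\end{enumerate}
\end{theorem}

The faulty step in \cite{BL} is its condition (22), which takes $\sum_nE\Delta_n^2/g(n)<\infty$ to imply finite variance. To see that it does not, consider deterministic increments with $\Delta_n=g(n)=n^{-3/2}$. The series converges, but the estimator equals $L$ and $EL^2=\infty$. The sufficient condition of Rhee and Glynn for independent levels, in the form of \cite[Condition 4(ii)]{Vih}, is
\[
\sum_{n\ge1}\frac{\Var\Delta_n(x)+\big(f(x)-E\bar W_{n-1}(x)\big)^2}{g(n)}<\infty.
\]
It includes the bias, and we shall see that the bias of (\ref{Wbar}) decays far too slowly.

\subsection{Proof of Theorem \ref{main}}

We first count the replications that fit in the budget, by the usual truncation proof of the weak law \cite[Section VII.7]{Fel}.

\begin{lemma}\label{budget}
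For either estimator in (\ref{V}), $B(b)/n_b\to1$ in probability, where $n_b=b/(E\varrho\cdot\ell(b))$.
\end{lemma}

\begin{proof}
Since $g(k)\sim\ell'(k)$,
\begin{equation}\label{Lmom}
E(L\wedge n)=\sum_{k\le n}g(k)\sim\ell(n),\qquad E(L\wedge n)^2\le2\sum_{k\le n}kg(k)=O(n/\log n).
\end{equation}
By Chebyshev's inequality, $\sum_{i\le n}(L_i\wedge n)/(n\ell(n))\to1$ in probability. The truncation alters the sum with probability at most $ng(n)\to0$, so it can be removed. Now $T_n-c_0n$ is the total cost of the first $L_1+\cdots+L_n$ runs of the sampler. The strong law for these costs gives $T_n/(n\ell(n))\to E\varrho$ in probability.

For $0<\eta<1$ and $n=\lfloor(1\pm\eta)n_b\rfloor$ we have $\ell(n)\sim\ell(b)$, so $T_n/b\to1\pm\eta$ in probability. The lemma follows because $B(b)\ge n$ if and only if $T_n\le b$.
\end{proof}

Since $1/g(k)=O(k^2)$, Proposition \ref{key} gives, for every $p\ge1$,
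\[
\max\big(\|V^*(x)\|_p,\|W^*(x)\|_p\big)\le\sum_{k\ge1}\frac{\sup_y\|\Delta_k^*(y)\|_p}{g(k)}<\infty.
\]
This proves the moment claims. It also lets us take expectations term by term:
\[
EV^*(x)=\sum_{k\ge1}\frac{P(L\ge k)}{g(k)}E\Delta_k^*(x)=f(x).
\]

For the limit laws we use Anscombe's theorem \cite[Section 1.3]{Gut}. Let $\xi_i$ be i.i.d.\ with mean zero and finite variance $\sigma^2$. Suppose that integer-valued random variables $\nu_b$ satisfy $\nu_b/n_b\to1$ in probability, for constants $n_b\to\infty$. Then $n_b^{-1/2}\sum_{i\le\nu_b}\xi_i\Rightarrow\mathcal N(0,\sigma^2)$, whatever the dependence between $\nu_b$ and the $\xi_i$.

Part (a) now follows from Lemma \ref{budget} and Slutsky's lemma. Part (b) follows in the same way, since there the strong law gives $B(b)/b\to1/(E\varrho+1)$. \qed

\section{Analysis of the Original Estimator}\label{original}

We now prove Theorem \ref{orig}. Fix $x$, drop it from the notation for estimators, and set
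\[
R=|M-x|,\qquad Y=\frac{\langle M-x,\Sigma^{-1}S_N\rangle}{d\omega_dR},\qquad w(u)=\frac{uY}{1+uR^{d-1}},\qquad m(u)=Ew(u).
\]
The variable $Y$ has all moments, because (\ref{tail}) gives
\begin{equation}\label{SN}
\Big\|\sum_{k\le N}|X_k|\Big\|_p\le\big\||X_1|\big\|_{2p}\sum_{k\ge1}P(N\ge k)^{1/(2p)}<\infty.
\end{equation}
Put $u_n=\ell(n+e^e)$. Then $u_0=0$ and $\bar W_n=w(u_n)$ for all $n\ge0$. We have $|w'(u)|\le|Y|$ whenever $\re u\ge0$. Also $u_n-u_{n-1}\le\ell'(n-1+e^e)\le g(n)$. Consequently
\begin{equation}\label{inc}
|\Delta_n|\le|Y|\,g(n).
\end{equation}

\subsection{Unbiasedness}

Since $f$ is bounded, $R^{1-d}\in L^q$ for $1<q<d/(d-1)$. By H\"older's inequality, $\sum_n|\Delta_n|=|Y|R^{1-d}$ is integrable. Hence $V$ is integrable and $EV=\sum_nE\Delta_n=\lim_nm(u_n)$. It remains to compute $m$.

Let $\Phi:\R^d\to\R^d$ be bounded and smooth with bounded first derivatives. Differentiating (\ref{LR1}) at $\theta=0$ gives
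\[
E\Div\Phi(M_n)=E\langle\Phi(M_n),\Sigma^{-1}S_n\rangle.
\]
We next use a symmetry observed in \cite{BL}. Replacing $X_k$ by $-X_k$ preserves the joint law and the value of $N$. On $\{N<k\}$ it also preserves $M_n$, by (\ref{dom}). Thus $E[\langle\Phi(M_n),\Sigma^{-1}X_k\rangle I(N<k)]=0$, and $S_n$ may be replaced above by $S_{n\wedge N}$. Letting $n\to\infty$, with domination from (\ref{SN}), we obtain
\begin{equation}\label{ibp}
E\Div\Phi(M)=E\langle\Phi(M),\Sigma^{-1}S_N\rangle.
\end{equation}

Fix $u>0$. Then $w(u)=\langle F(M-x),\Sigma^{-1}S_N\rangle$, where, for $r=|z|>0$,
\[
F(z)=\frac z{d\omega_dr}\cdot\frac u{1+ur^{d-1}},\qquad \Div F(z)=\frac1{d\omega_dr^{d-1}}\,\frac{\partial}{\partial r}\,\frac{ur^{d-1}}{1+ur^{d-1}}.
\]
The field $F$ is bounded, and $\Div F$ is a probability density. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Apply (\ref{ibp}) to $\Phi(y)=\chi(|y-x|/\eta)F(y-x)$. The term containing $\chi'$ contributes $O(\eta^{-1}P(R\le\eta))=O(\eta^{d-1})$. Letting $\eta\to0$ therefore gives $m(u)=E\Div F(M-x)$.

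Let $\psi(s)$ be the average of $f$ over the sphere with center $x$ and radius $s^{1/(d-1)}$. In polar coordinates, the last identity reads
\begin{equation}\label{mean}
m(u)=\int_0^\infty\psi(s)\frac u{(1+us)^2}\,ds.
\end{equation}
Since $\psi$ is bounded and continuous, $m(u)=\int_0^\infty\psi(v/u)(1+v)^{-2}\,dv\to\psi(0)=f(x)$ as $u\to\infty$. This proves part (a).

\subsection{Slow Decay of the Bias}

Let $\beta(u)=f(x)-m(u)$.

\begin{lemma}\label{slow}
There is no $\epsilon>0$ for which $\beta(u_n)=O((\log n)^{-\epsilon})$.
\end{lemma}

\begin{proof}
We first check that $\beta(0)=f(x)$ is positive. Let $\varphi$ be the density of $X_1$, and let $G$ be the event that $X_k-\log A_k\le x-1$ for all $k\ge2$. By (\ref{cdf}), $P(G)>0$. For a Borel set $D\subset\{y:y>x-1\}$,
\[
P(M\in D)\ge P(G,\ X_1-\log A_1\in D)=\int_DE\big[\varphi(y+\log A_1)I(G)\big]\,dy.
\]
Both $f$ and the integrand are continuous, so $f(x)\ge E[\varphi(x+\log A_1)I(G)]>0$.

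Next, the bound $|w'|\le|Y|$ shows that $\beta$ is Lipschitz on the half-plane $\re u\ge0$ and holomorphic in its interior. On this half-plane $|1+us|^2\ge1+|u|^2s^2$ for $s\ge0$. So the right side of (\ref{mean}) is also holomorphic in the interior, with modulus at most $\frac\pi2\sup f$. By the identity theorem it equals $m(u)$ there. Thus $K=\sup_{\re u\ge0}|\beta(u)|$ is finite.

Suppose now that $\beta(u_n)=O((\log n)^{-\epsilon})$. We have $u_n-u_{n-1}\le1/n$ and $\log(n+e^e)=\exp(e^{u_n})$. The Lipschitz bound on each interval $[u_{n-1},u_n]$ then gives
\[
\beta(u)=O\big(\exp(-\epsilon e^u)\big)\qquad\text{for real }u\to\infty.
\]

We use the Phragm\'en--Lindel\"of theorem \cite[Section VI.4]{Con}. Let a function be holomorphic in a sector of angle $\pi/\kappa$, continuous on its closure, and $O(\exp|u|^\rho)$ for some $\rho<\kappa$. Then any bound for its modulus on the boundary holds throughout the sector.

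For $\lambda>0$, the function $e^{\lambda u}\beta(u)$ is $O(e^{\lambda|u|})$. It is bounded on the imaginary axis and on the positive real axis. Applying the theorem in each of the two quadrants shows that it is bounded on the half-plane. Applying the theorem in the half-plane then shows that it is bounded by $K$. Hence $|\beta(u)|\le Ke^{-\lambda u}$ for all $u,\lambda>0$. Letting $\lambda\to\infty$ gives $\beta=0$ on $(0,\infty)$. By continuity this contradicts $\beta(0)>0$.
\end{proof}

\subsection{Failure of the Variance Bound and of the Limit Theorem}

Taking expectations term by term in (\ref{V}) gives
\[
E\big[VI(L>n)\big]=g(n+1)\sum_{k\le n}\frac{E\Delta_k}{g(k)}+\beta(u_n).
\]
By (\ref{inc}), the first term on the right is $O(ng(n))=O(1/\log n)$. If $V\in L^p$ for some $p>1$, then H\"older's inequality bounds the left side in absolute value by $\|V\|_p\,n^{-(1-1/p)}$. It would follow that $\beta(u_n)=O(1/\log n)$, contrary to Lemma \ref{slow}. This proves part (b).

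For part (c), we may assume that $\epsilon<1/2$ and let $b\to\infty$ through the integers. Put $V^{(b)}=\sum_{k\le L\wedge b}\bar\Delta_k/g(k)$, so that $EV^{(b)}=m(u_b)$. Conditioning on $L$ and using (\ref{inc}) and (\ref{Lmom}), we get
\[
E\big(V^{(b)}\big)^2\le EY^2\cdot E(L\wedge b)^2=O(b/\log b).
\]
Kolmogorov's maximal inequality yields
\[
\max_{n\le b}\Big|\sum_{i\le n}\big(V_i^{(b)}-m(u_b)\big)\Big|=O_P\big(b/\sqrt{\log b}\big).
\]
Every run costs at least one unit. Hence $B(b)\le b$, and each $i\le B(b)$ has $L_i\le b$, so that $V_i=V_i^{(b)}$. Dividing by $B(b)$ and using Lemma \ref{budget}, we find
\[
\hat f_b-f(x)=-\beta(u_b)+O_P\big(\ell(b)/\sqrt{\log b}\big).
\]
If the left side were $O_P((\log b)^{-\epsilon})$, the deterministic sequence $\beta(u_b)$ would be $O((\log b)^{-\epsilon})$. Lemma \ref{slow} rules this out, and Theorem \ref{orig} is proved. \qed

\section{Appendix: Algorithmic Implementation}\label{app}

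Once $\Sigma^{-1}$ is known, the following procedure adds $O(Nd+d^2)$ arithmetic operations to one run of the sampler.

\medskip
\noindent\textbf{Algorithm W: Samples $W^*(x)$}

Step 1: Run Algorithm M to obtain $N$ and $(A_k,X_k)_{k\le N}$.

Step 2: Find the first $n\le N$ with $M_n>x$. If there is none, return $0$.

Step 3: Draw an independent $X_0\sim\mathcal N(0,\Sigma)$ and set $Z\leftarrow\Sigma^{-1}(S_n+\mathrm{i}\sqrt n\,X_0)$.

Step 4: Return the real part of the product of the coordinates of $Z$.
\medskip

The exact sampler can also be avoided altogether. Draw an independent integer $J$ with $P(J\ge n)=n^{-2}$, generate $X_0$ and $(A_k,X_k)_{k\le J}$ directly, and return $\sum_{k\le J}k^2\Delta_k^*(x)$. This equals $\tau^2H_\tau$ if $\tau\le J$, and $0$ otherwise. The moment and mean calculations in the proof of Theorem \ref{main} apply with $k^{-2}$ in place of $g(k)$, so this estimator is unbiased and has all moments. Its cost $2J+2$ has mean $2+\pi^2/3$, so it also attains precision $\varepsilon$ at cost $O(\varepsilon^{-2})$.

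\end{document}
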